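# A Direct Proof of the Approximation Bound for Dual Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Lizotte, Bowling and Schuurmans showed that projected on-policy updating of visit distributions converges to a point whose error is at most $1/(1-\gamma)$ times the best representable error. The usual proof of such a bound combines a contraction lemma for the update, a non-expansion lemma for the projection, and the triangle inequality. We prove the bound without any of the three, by writing down one optimality condition and completing one square. The same calculation gives convergence. It also lowers the factor to $1/\sqrt{1-\gamma^2}$, which a two state example shows to be the best possible.

**Keywords:** Dynamic Programming, Dual Representations, Convex Projection, Error Bounds

## 1. Introduction

Approximate dynamic programming (DP) alternates an exact update with a projection onto a set of representable solutions. In the primal representation, this set is a subspace of value functions (Tsitsiklis and Van Roy, 1997). In the dual representation of Wang et al. (2008), it is a simplex of matrices whose rows are *visit distributions*. The main guarantee for the dual method, their Theorem 23, states that the fixed point of the projected on-policy update has error at most $1/(1-\gamma)$ times that of the best matrix in the simplex.

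The simplest proof we know in the literature shows that the update is a contraction, shows that the projection is a non-expansion, and joins these facts with the triangle inequality. Wang et al. (2008) follow this plan. The contraction approach also underlies the bounds for general convex sets given by Gordon (2013) and van der Laan and Kallus (2026), whose factors have the same form. The smaller factor $1/\sqrt{1-\gamma^2}$ is known for linear and affine subspaces (Tsitsiklis and Van Roy, 1997; Penedones et al., 2018), but its derivation uses an orthogonality that a simplex lacks.

In this paper, we show that the update and the projection need not be analyzed separately. Once the optimality condition for the projected update is written as an average over one transition, a scalar identity turns it into the desired bound, with the smaller factor. We use no result of Wang et al. (2008) and add no assumption to theirs.

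Two of the underlying ideas are borrowed. Bertsekas (2011) treats projected equations through their optimality conditions, and testing such a condition against a best approximation is classical in Galerkin analysis (Céa, 1964; Falk, 1974). Averaging over the two ends of a stationary transition is used by Bhandari et al. (2018) and Ollivier (2018). Our contribution is to connect these ideas by a single completed square. We are not aware of an earlier appearance of this proof, or of the smaller factor for a simplex.

## 2. Preliminaries

Fix a Markov decision process (MDP) with finitely many states and actions, a policy $\Pi$, and a discount factor $0\le\gamma<1$. We keep the notation of Wang et al. (2008), but index state-action pairs by single letters $i$ and $j$. The analysis involves

- the *transition matrix* $P\Pi$ between state-action pairs, which is nonnegative with rows summing to one;
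- the *reward vector* $\mathbf r$; and
- a *stationary distribution* $\mathbf z$, satisfying $\mathbf z^\top P\Pi=\mathbf z^\top$, which may have zero entries.

Throughout, $\mathrm E$ averages over a transition $i\to j$ drawn with probability $\mathbf z_i(P\Pi)_{ij}$. Stationarity says precisely that $i$ and $j$ both have distribution $\mathbf z$. Vectors and square matrices are measured by the pseudo-norms

$$\|\mathbf q\|_{\mathbf z}^2=\sum_i \mathbf z_i\mathbf q_i^2=\mathrm E[\mathbf q_i^2]=\mathrm E[\mathbf q_j^2],\qquad \|H\|_{\mathbf z,\mathbf r}=\|H\mathbf r\|_{\mathbf z}\tag{1}$$

The on-policy operator is $\mathcal OH=(1-\gamma)I+\gamma P\Pi H$. It fixes the exact visit matrix $H_\Pi=(1-\gamma)\sum_{t\ge0}\gamma^t(P\Pi)^t$, and therefore

$$\mathcal OH-H_\Pi=\gamma P\Pi(H-H_\Pi)\tag{2}$$

Approximations lie in $\mathrm{simplex}(\boldsymbol\Upsilon)$, the convex hull of basis matrices $\Upsilon^{(1)},\dots,\Upsilon^{(k)}$ whose rows are probability distributions. A *projection* of $H$ is any minimizer of $\|\hat H-H\|_{\mathbf z,\mathbf r}$ over $\hat H\in\mathrm{simplex}(\boldsymbol\Upsilon)$. Projections exist by compactness, and $\mathcal PH$ denotes any one of them.

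We call $H_+$ a *fixed point* if it is a projection of $\mathcal OH_+$. This covers every solution of $H_+=\mathcal{PO}H_+$, however ties are broken.

## 3. Approximation Bound

We first recall the established argument, so that the two proofs can be compared.

**Primal Representation.** Let $\mathbf q_\Pi$ be the exact value function and $\mathbf q_+$ the projected fixed point. With $\mathcal O$ and $\mathcal P$ denoting the primal operators, the argument of Tsitsiklis and Van Roy (1997) reads

$$\begin{aligned}
\|\mathbf q_+-\mathbf q_\Pi\|_{\mathbf z}-\|\mathcal P\mathbf q_\Pi-\mathbf q_\Pi\|_{\mathbf z}
&\le\|\mathcal{PO}\mathbf q_+-\mathcal P\mathbf q_\Pi\|_{\mathbf z}\\
&\le\|\mathcal O\mathbf q_+-\mathbf q_\Pi\|_{\mathbf z}
\;\le\;\gamma\|\mathbf q_+-\mathbf q_\Pi\|_{\mathbf z}
\end{aligned}$$

The first step is the triangle inequality, and each of the other two calls on a lemma. On a convex set, the non-expansion lemma is proved by adding two optimality conditions and applying the Cauchy–Schwarz inequality. The contraction lemma is proved from Jensen's inequality and stationarity.

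**Dual Representation.** The following proof starts from the definitions alone. The outer inequality in (4) is Theorem 23 of Wang et al. (2008).

**Theorem 1** *If $G$ is a projection of $\mathcal OH$, then*

$$\|G-H_\Pi\|_{\mathbf z,\mathbf r}^2\;\le\;\gamma^2\|H-H_\Pi\|_{\mathbf z,\mathbf r}^2+\|\mathcal PH_\Pi-H_\Pi\|_{\mathbf z,\mathbf r}^2\tag{3}$$

*In particular, every fixed point satisfies*

$$\|H_+-H_\Pi\|_{\mathbf z,\mathbf r}\;\le\;\frac{\|\mathcal PH_\Pi-H_\Pi\|_{\mathbf z,\mathbf r}}{\sqrt{1-\gamma^2}}\;\le\;\frac{\|\mathcal PH_\Pi-H_\Pi\|_{\mathbf z,\mathbf r}}{1-\gamma}\tag{4}$$

**Proof** Let $B\in\mathrm{simplex}(\boldsymbol\Upsilon)$. The segment from $G$ to $B$ lies in the simplex, so the quadratic $\|G+\alpha(B-G)-\mathcal OH\|_{\mathbf z,\mathbf r}^2$ is minimized over $0\le\alpha\le1$ at $\alpha=0$. Its derivative there is therefore nonnegative:

$$0\;\le\;2\sum_i\mathbf z_i\,[(G-\mathcal OH)\mathbf r]_i\,[(B-G)\mathbf r]_i\tag{5}$$

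Put $\mathbf g=(G-H_\Pi)\mathbf r$, $\mathbf h=(H-H_\Pi)\mathbf r$ and $\mathbf b=(B-H_\Pi)\mathbf r$. By (2), the two vectors in (5) are $\mathbf g-\gamma P\Pi\mathbf h$ and $\mathbf b-\mathbf g$. Completing the square and using (1) gives

$$\begin{aligned}
0&\le\mathrm E\big[\,2(\mathbf g_i-\gamma\mathbf h_j)(\mathbf b_i-\mathbf g_i)\,\big]\\
&=\mathrm E\big[\,\mathbf b_i^2+\gamma^2\mathbf h_j^2-\mathbf g_i^2-(\mathbf g_i-\gamma\mathbf h_j-\mathbf b_i)^2\,\big]\\
&\le\|\mathbf b\|_{\mathbf z}^2+\gamma^2\|\mathbf h\|_{\mathbf z}^2-\|\mathbf g\|_{\mathbf z}^2
\end{aligned}\tag{6}$$

Taking $B=\mathcal PH_\Pi$ proves (3). Taking also $G=H=H_+$ proves (4), since $1-\gamma^2\ge(1-\gamma)^2$. ■

The table lists what each proof of the bound uses when written out from the definitions.

| | Established proof | Proof above |
|---|---|---|
| Auxiliary lemmas | contraction, non-expansion | none |
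| Optimality conditions | two | one |
| Further estimates | Cauchy–Schwarz, Jensen, triangle | a square is nonnegative |
| Factor on a simplex | $1/(1-\gamma)$ | $1/\sqrt{1-\gamma^2}$ |

Note that the subspace argument for the smaller factor does not carry over. It replaces the triangle inequality by the Pythagorean identity. On a simplex, that identity weakens to

$$\|H_+-H_\Pi\|_{\mathbf z,\mathbf r}^2\;\ge\;\|H_+-\mathcal PH_\Pi\|_{\mathbf z,\mathbf r}^2+\|\mathcal PH_\Pi-H_\Pi\|_{\mathbf z,\mathbf r}^2$$

which gives no upper bound. The calculation (6) avoids this obstacle because it never estimates the distance from $H_+$ to $\mathcal PH_\Pi$.

The proof uses only convexity and (2), and the primal update satisfies the analogous relation $\mathcal O\mathbf q-\mathbf q_\Pi=\gamma P\Pi(\mathbf q-\mathbf q_\Pi)$. Hence it applies equally to any nonempty closed convex set of value functions.

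## 4. Convergence Analysis

To recover the whole guarantee, we must also show that a fixed point exists and that the iteration approaches it. The required contraction is the case $\mathbf b=0$ of the calculation already made.

**Lemma 2** *If $G$ and $G'$ are projections of $\mathcal OH$ and $\mathcal OH'$, then $\|G-G'\|_{\mathbf z,\mathbf r}\le\gamma\|H-H'\|_{\mathbf z,\mathbf r}$.*

**Proof** This time put $\mathbf g=(G-G')\mathbf r$ and $\mathbf h=(H-H')\mathbf r$. Adding (5) for $G$ with $B=G'$ to (5) for $G'$ with $B=G$ yields

$$0\le2\sum_i\mathbf z_i[\mathbf g-\gamma P\Pi\mathbf h]_i(-\mathbf g_i)$$

This is the first line of (6) with $\mathbf b=0$. The remaining steps of (6) hold for arbitrary vectors, so $\|\mathbf g\|_{\mathbf z}^2\le\gamma^2\|\mathbf h\|_{\mathbf z}^2$. ■

What remains is the standard fixed point argument. We include it because projections in a pseudo-norm need not be unique.

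**Theorem 3** *A fixed point $H_+$ exists, and any two fixed points are at distance zero. If $H_0$ is arbitrary and each $H_{t+1}$ is a projection of $\mathcal OH_t$, then $\|H_t-H_+\|_{\mathbf z,\mathbf r}\le\gamma^t\|H_0-H_+\|_{\mathbf z,\mathbf r}$.*

**Proof** By compactness, a subsequence of the $H_t$ converges entrywise to some $H_+$ in the simplex. Let $G$ be a projection of $\mathcal OH_+$. By Lemma 2,

$$\begin{aligned}
\|G-H_+\|_{\mathbf z,\mathbf r}&\le\|G-H_{t+1}\|_{\mathbf z,\mathbf r}+\|H_{t+1}-H_t\|_{\mathbf z,\mathbf r}+\|H_t-H_+\|_{\mathbf z,\mathbf r}\\
&\le(1+\gamma)\|H_t-H_+\|_{\mathbf z,\mathbf r}+\gamma^t\|H_1-H_0\|_{\mathbf z,\mathbf r}
\end{aligned}$$

The right side tends to zero along the subsequence. Thus $H_+$ is exactly as close to $\mathcal OH_+$ as $G$ is, which makes it a fixed point. Lemma 2 applied to two fixed points shows that their distance is zero. Applied repeatedly to $H_t$ and $H_+$, it gives the stated rate. ■

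Distance zero means that the vectors $H\mathbf r$ agree on the support of $\mathbf z$, and hence everywhere when $\mathbf z>0$. If ties are broken by a rule that depends only on the set of minimizers, then $G=\mathcal{PO}H_+$ satisfies $G=\mathcal{PO}G$ entry by entry. Indeed, $\|G-H_+\|_{\mathbf z,\mathbf r}=0$, so by Lemma 2 the matrices $\mathcal OG$ and $\mathcal OH_+$ have the same set of projections.

## 5. A Two State Problem

We now check that the smaller factor in (4) cannot be reduced. (For sharpness results on subspaces, see Yu and Bertsekas, 2010, and Mou et al., 2020.) Consider an MDP with one action and two states that alternate deterministically:

$$P\Pi=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\mathbf r=\begin{pmatrix}1\\0\end{pmatrix},\quad\mathbf z=\begin{pmatrix}1/2\\1/2\end{pmatrix},\quad H_\Pi=\frac1{1+\gamma}\begin{pmatrix}1&\gamma\\\gamma&1\end{pmatrix}$$

The bases below are chosen so that the square discarded in (6) vanishes.

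**Theorem 4** *For every $0<\gamma<1$, there are two basis matrices for this MDP such that the first inequality in (4) is an equality between positive numbers.*

**Proof** Choose $\theta$ with $\sin2\theta=\gamma$. For $\delta>0$, put $\mathbf g=\delta(\cos\theta,\sin\theta)^\top$, $\mathbf g'=P\Pi\mathbf g$ and $\mathbf b=\mathbf g-\gamma\mathbf g'$. Since $\mathbf g^\top\mathbf g'=\gamma\delta^2$, we have $\mathbf b^\top\mathbf g'=0$ and $\|\mathbf b\|_{\mathbf z}^2=(1-\gamma^2)\|\mathbf g\|_{\mathbf z}^2$. Define

$$\Upsilon^{(1)}=H_\Pi+\mathbf g\,(1,\,-1),\qquad\Upsilon^{(2)}=H_\Pi+\mathbf b\,(1,\,-1)$$

Their rows sum to one, and their entries are positive for small $\delta$. For $\hat H=w\Upsilon^{(1)}+(1-w)\Upsilon^{(2)}$, the definitions and (2) give

$$(\hat H-H_\Pi)\mathbf r=\mathbf b+w\gamma\mathbf g',\qquad(\hat H-\mathcal O\Upsilon^{(1)})\mathbf r=\mathbf b-(1-w)\gamma\mathbf g'$$

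Because $\mathbf b^\top\mathbf g'=0$ and $\mathbf z$ is uniform, the first vector is shortest at $w=0$ and the second at $w=1$. Hence the best representable error is $\|\mathbf b\|_{\mathbf z}$, while $\Upsilon^{(1)}$ is a fixed point with error $\|\mathbf g\|_{\mathbf z}=\|\mathbf b\|_{\mathbf z}/\sqrt{1-\gamma^2}$. ■

The same MDP gives a further reason to bypass the original lemmas. Theorem 22 of Wang et al. (2008) asserts that $\|\mathcal PH\|_{\mathbf z,\mathbf r}\le\|H\|_{\mathbf z,\mathbf r}$, which is false as stated. If the only basis matrix has both rows equal to $(1,0)$, and $H$ has both rows equal to $(0,1)$, then the left side is $1$ and the right side is $0$. Their proof of Theorem 23 actually needs the two point inequality $\|\mathcal PH-\mathcal PH'\|_{\mathbf z,\mathbf r}\le\|H-H'\|_{\mathbf z,\mathbf r}$, which is true. The comparison in Section 3 is with the proof repaired in this way.

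## 6. Conclusion

We have derived the approximation bound for projected on-policy dual DP from one optimality condition and one completed square. The same calculation supplies the contraction needed for convergence, so neither the update nor the projection requires a lemma of its own. The resulting factor, $1/\sqrt{1-\gamma^2}$, is attained by a two state problem. Projecting onto a simplex of visit distributions therefore carries the same guarantee as projecting onto a subspace of value functions.

## References

Dimitri P. Bertsekas. Temporal difference methods for general projected equations. *IEEE Transactions on Automatic Control*, 56(9):2128–2139, 2011.

Jalaj Bhandari, Daniel Russo, and Raghav Singal. A finite time analysis of temporal difference learning with linear function approximation. arXiv:1806.02450, 2018.

Jean Céa. Approximation variationnelle des problèmes aux limites. *Annales de l'Institut Fourier*, 14(2):345–444, 1964.

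Richard S. Falk. Error estimates for the approximation of a class of variational inequalities. *Mathematics of Computation*, 28(128):963–971, 1974.

Geoffrey J. Gordon. Galerkin methods for complementarity problems and variational inequalities. arXiv:1306.4753, 2013.

Wenlong Mou, Ashwin Pananjady, and Martin J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.

Yann Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

Hugo Penedones, Damien Vincent, Hartmut Maennel, Sylvain Gelly, Timothy Mann, and André Barreto. Temporal difference learning with neural networks: Study of the leakage propagation problem. arXiv:1807.03064, 2018.

John N. Tsitsiklis and Benjamin Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690, 1997.

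Lars van der Laan and Nathan Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, revised 2026.

Tao Wang, Daniel Lizotte, Michael Bowling, and Dale Schuurmans. Dual representations for dynamic programming. Manuscript submitted to the *Journal of Machine Learning Research*, 2008.

Huizhen Yu and Dimitri P. Bertsekas. Error bounds for approximations from projected linear equations. *Mathematics of Operations Research*, 35(2):306–329, 2010.
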